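# How Much Does Reuse Cost When the Retry Process Is Unknown?

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning system that checks each step can retry from its latest accepted state or return to an earlier one. The best choice depends on acceptance probabilities that vary between states and are rarely known. We determine the worst-case cost of not knowing them.

Suppose a policy that knows the law of an $N$-step process, but observes only acceptances and rejections, can finish in $T$ expected attempts. For every fixed $N\ge3$, the best policy that does not know the law needs $\Theta(T^{N-3/2})$ attempts in the worst case. Complete-solution sampling needs $\Theta(T^N)$, and two-step tasks can be finished in $O(T)$.

If $T$ is instead the cost of the best tuned candidate and continuation budgets, the answer is $T\cdot(\Theta(\log T))^{N-2}$. This holds with absolute constants once $T$ exceeds a fixed polynomial in $N$. Both upper bounds are attained by explicit policies that are given only $N$.

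## 1 Introduction

Liu et al. (2026) analyze a loop that keeps the first accepted candidate at each step and stops when a retry cap is exhausted. Their work bound allows accepted states to have arbitrary rejection probabilities. Their experiments sweep a candidate budget $M$ and a continuation cap $B$ on two-stage tasks, with gains that differ between models. In both parts the budgets are inputs.

We ask what happens when nobody can supply them. **How much work must a system spend if it does not know the process that it is retrying?**

Consider a proof in three steps: state a lemma, prove it, and derive the theorem from it. A lemma whose proof is often rejected may be false. It may also be the only lemma strong enough to be useful. The rejection rate carries information in either case, but using it requires knowing which case applies. A system without that knowledge has to cover both.

For complete restarts of a randomized algorithm, not knowing the running-time distribution costs one logarithmic factor (Luby et al., 1993). We find that reuse behaves differently. The loss is constant for two steps, but it is a factor $\sqrt T$ for three steps and gains a factor $T$ with each further step. When the comparison is restricted to tuned budgets, each step other than the first and last costs exactly one logarithm.

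**Report overview.**

(a) **Informed policies.** We prove matching bounds of order $T^{N-3/2}$ against the best policy that knows the process (Theorem 1).

(b) **Tuned budgets.** We prove matching bounds of the form $T(\Theta(\log T))^{N-2}$ against the best per-step budgets, uniformly in the chain length (Theorem 2).

Appendix A contains the full proofs.

## 2 Preliminaries

We define the process, the two benchmarks, and the cost of sampling complete solutions.

### 2.1 Processes, Policies, and Work

An *$N$-step process* $P$ has a countable set of hidden states with depths $0,\dots,N$ and an initial state $s_0$ of depth $0$. An attempt at a state $s$ of depth $t<N$ is accepted with probability $h(s)\in[0,1]$. An accepted attempt returns a *child* of depth $t+1$, drawn from a law $K(s,\cdot)$. Attempts are independent given the states at which they are made.

A state may encode its whole ancestry, so an early error can affect every later step. The rejection probability of Liu et al. is $\rho_{t+1}(s)=1-h(s)$. We write $Kf(s)$ for the mean of $f$ over a child of $s$.

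A *policy* repeatedly chooses $s_0$ or any state accepted so far and makes an attempt there. It may randomize. It observes which attempts were accepted, but not the hidden states.

The task is *completed* when an attempt at step $N$ is accepted, and $W$ counts the attempts up to that point. Completion gives a correct answer whenever the last check accepts only correct answers. We assume nothing about the earlier checks.

### 2.2 Two Benchmarks

The *informed cost* is
$$T_{\rm inf}(P)=\inf_{\text{policies}}\mathbb E_P[W].$$
The policy here may be designed for $P$, but it still observes only acceptances and rejections.

An *allocation* consists of integers $1\le B_t\le M_t$ for $t=1,\dots,N$. In one run, each retained state of depth $t-1$ is attempted until it has $B_t$ children or has used $M_t$ attempts. All these children are retained. The *tuned cost* is the cost of repeating the best such run until one completes:
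$$T_{\rm tune}(P)=\inf_{\text{allocations}}\frac{\mathbb E_P[\text{attempts in one run}]}{\Pr_P(\text{the run completes})}.$$

Taking every $B_t=1$ gives the loop of Liu et al. with step-specific caps. Larger $B_t$ give an $N$-step version of their $(M,B)$ protocol without fallback. We always have $N\le T_{\rm inf}\le T_{\rm tune}$.

### 2.3 Complete-Solution Sampling

Let $v_L(s)$ be the supremum, over policies started at $s$, of the probability of completing within $L$ attempts. Set $v_L=1$ at depth $N$. Markov's inequality gives $v_L(s_0)\ge1/2$ for $L\ge2T_{\rm inf}$.

Such a policy makes at most $L$ attempts at $s$. Its work below any one child is itself a policy with budget $L$, because the rest of the run can be simulated. A union bound gives
$$v_L(s)\le L\,h(s)\,Kv_L(s).\tag{1}$$

Iterating (1), a pass with one attempt per step completes with probability at least $v_L(s_0)/L^N$. Independent complete passes therefore use $O_N(T_{\rm inf}^N)$ expected attempts. This order is attained when $h\equiv N/T$.

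## 3 Cost of Reuse without Knowledge of the Process

### 3.1 Competing with Informed Policies

**Theorem 1 (Cost of an unknown process).** *For every $N\ge3$ there are positive constants $c_N,C_N$ such that:*

1. *One policy satisfies $\mathbb E_P[W]\le C_N\,T_{\rm inf}(P)^{N-3/2}$ for every $N$-step process $P$.*
2. *For every $T\ge C_N$ and every policy, some process with finitely many states has $T_{\rm inf}(P)\le T$ and $\mathbb E_P[W]\ge c_NT^{N-3/2}$.*

*For $N=2$, one policy satisfies $\mathbb E_P[W]=O(T_{\rm inf}(P))$ for every $P$.*

The exponent reflects how much an informed policy can learn about a state before completing the task.

- With one step remaining, a state shows only rejections.
- With two steps remaining, it shows one number, $h(s)$. About $\sqrt T$ values of this number can be distinguished with $T$ attempts.
- With three or more steps remaining, it shows a whole distribution of acceptance rates among its children. This is enough to select one state out of about $T$.

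Multiplying these selection factors gives the overhead $T^{N-3}\sqrt T$.

The main work is the upper bound for three steps. Our policy sorts first-step results by estimated acceptance rate at successively finer resolutions. Each cell of each resolution admits a limited number of states. We show that an informed policy cannot concentrate effort on one rate without also spending effort on nearby rates. The states that it favors are therefore unlikely to find their cells full (Appendix A.2).

**Example: three steps.** Suppose there are $\sqrt H$ equally likely kinds of first-step result, with second-step acceptance rates evenly spaced in $[1/2,1)$. One kind leads to a last step with acceptance probability $1/H$, and the others lead to dead ends. A policy that knows the useful rate finishes in $O(H)$ expected attempts. Any single policy needs at least $H^{3/2}/2$ for some choice of that rate (Appendix A.3).

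### 3.2 Competing with Tuned Budgets

**Theorem 2 (Cost of untuned budgets).** *There are absolute constants $c,C>0$ such that, for every $N\ge3$:*

1. *One policy satisfies $\mathbb E_P[W]\le T(C\log T)^{N-2}$, with $T=T_{\rm tune}(P)$, for every $N$-step process $P$.*
2. *For every $T\ge CN^4$ and every policy, some process with finitely many states has $T_{\rm tune}(P)\le T$ and $\mathbb E_P[W]\ge T(c\log T)^{N-2}$.*

*For fixed $N$, a lower bound of order $T(\log T)^{N-2}$ holds even if the benchmark must use $B_t=1$ at every step.*

Under an allocation, a state has about $B_t\min\{1,h(s)M_t/B_t\}$ children. The factor $B_t$ sets the population size, and a policy can replace it by spending equal work at every step. The ratio $M_t/B_t$ sets how strongly frequently rejected states are filtered out. It has about $\log T$ relevant scales.

This ratio does not matter at the first step, where there is only one state. At the last step, spreading attempts uniformly is always adequate. The other $N-2$ ratios must be guessed, and the lower bound forces a policy to guess them jointly (Appendices A.4 and A.5).

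**Example: long chains.** Among processes with tuned cost at most $N^5$, the best worst-case cost without tuning is $\exp(\Theta(N\log\log N))$.

## 4 Related Work

**Retries and restart schedules.** The retry process and the budgets come from Liu et al. (2026), who bound the work of a single capped run. Yu et al. (2025) analyze retries and trace-back search under fixed error rates. The closest precedent for our question is Luby et al. (1993). They give a universal restart schedule of cost $O(T\log T)$, where $T$ is the informed optimum, and show that this order is necessary. Scaman (2023) and Ashur and Har-Peled (2025) give further schedules. Runs in that setting have no observable intermediate states to branch from. To our knowledge, neither rate in Section 3 was known.

**Search with rewinding.** Our process is a partially observed Markov chain with rewinding in the sense of Azarmehr et al. (2026a). They identify states of a known chain, in part by classifying their children, and our first lower bound uses tests of that kind. Azarmehr et al. (2026b) find the optimal policy for a known, fully observed chain. They also prove an exponential lower bound under adversarially perturbed value estimates. Aldous and Vazirani (1994) analyze population search in terms of the imbalance of a tree. Orseau et al. (2024) compete with the best decomposition of a deterministic search, given weighted clues. Here both policies receive the same feedback, and only knowledge of the law differs.

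**Techniques.** The three-step policy combines increasing evaluation budgets, as in Hyperband (Li et al., 2018), with quotas for behavioral cells, as in MAP-Elites (Mouret and Clune, 2015). The count of $\sqrt T$ distinguishable coins is familiar from universal coding (Shtarkov, 1987). Lemma 3 is a Hellinger chain-rule argument in the spirit of Jayram (2009). Equal work per step is a form of fixed-effort splitting (Garvels and Kroese, 1998).

## 5 Discussion

**Two stages are a special case.** With two steps, one policy is within a constant factor of every informed policy. A budget sweep on two-stage tasks therefore cannot reveal the unbounded losses that begin at three steps.

**Which budgets need tuning.** If the ratios $M_t/B_t$ of a good allocation are supplied for $1<t<N$, the proof of Theorem 2 matches its cost within a factor $C^N$. For chains of fixed length, these ratios are the only budgets worth more than a constant factor.

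**Measuring acceptance rates is not enough.** In each hard family, all processes share their first $N-1$ steps, and that law can be given to the policy. What remains unknown is which pattern of acceptances predicts completion.

## 6 Conclusion

Without knowledge of the process, reuse lowers the worst-case exponent of complete-solution sampling by exactly $3/2$ for every $N\ge3$. Matching tuned budgets is much cheaper and costs one logarithmic factor per interior step.

## Limitations

**Feedback and cost.** Attempts have unit cost and give one bit of feedback. A system that reads candidate text or verifier scores has more information. The results are worst-case statements, and the hard processes have a rarely accepted last step. We report no experiments.

**Benchmarks and constants.** The tuned cost charges a branching run for all its continuations. A depth-first version that stops partway through a run is covered by the lower bound of Theorem 2, but we do not prove the upper bound for it. The constants are not optimized, and those in Theorem 1 depend on $N$.

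## A Proofs and Supporting Analysis

### A.1 Setup and Notation

For $y\in[0,1]$ and integers $m\ge1$, we use
$$1-(1-y)^m\ge\tfrac12\min\{1,my\}.\tag{2}$$

**Epochs.** Suppose independent epochs have attempt limits $\beta_k$ with $2\le\beta_{k+1}/\beta_k\le\gamma$. If every epoch from $k_0$ onward fails with probability at most $1/(2\gamma)$, summing two geometric series gives
$$\mathbb E[W]\le3\beta_{k_0}.\tag{3}$$

**Null runs.** Take policies to be defined on all observation histories. In the *null run* of a policy, every attempt at step $N$ is reported as rejected. The real run agrees with the null run until completion.

**Lemma 1 (Hidden target).** *Let finitely many processes $P_\omega$ share their first $N-1$ steps. Suppose the average of $h_\omega(s)$ over $\omega$ is at most $\varepsilon$ at every state $s$ of depth $N-1$. Then every policy has $\mathbb E_{P_\omega}[W]\ge1/(2\varepsilon)$ for some $\omega$.*

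*Proof.* The law of the states attempted in the null run does not depend on $\omega$. For uniform $\omega$, a union bound gives $\Pr(W\le n)\le n\varepsilon$. Hence $\mathbb E[W]\ge\sum_{n\ge0}(1-n\varepsilon)_+\ge1/(2\varepsilon)$. ∎

### A.2 Upper Bound against Informed Policies

Let $s$ have two steps remaining. The routine $\mathrm{Probe}(s,\ell)$ makes $\ell$ attempts at $s$. If it obtains $J\ge1$ children, it makes $\lceil\ell/J\rceil$ attempts at each. It uses at most $3\ell$ attempts. Write $u_\ell(s)$ for its completion probability.

**Lemma 2 (Two remaining steps).** $u_\ell(s)\ge v_\ell(s)/4$.

*Proof.* Let $Y$ be the acceptance probability of a random child. The function $g(z)=\mathbb E\min\{1,zY\}$ is nondecreasing and concave.

Take any policy with budget $\ell$. Condition on its random bits and on the outcomes of the first $\ell$ potential attempts at $s$. Let $J$ of these be accepted. If $J=0$, the policy cannot complete. Otherwise its null run makes fixed numbers $m_1,\dots,m_J$ of attempts at the children, with sum at most $\ell$. The children are still independent draws from $K(s,\cdot)$. The conditional completion probability is therefore at most
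$$\min\Bigl\{1,\sum_ig(m_i)\Bigr\}\le\min\{1,Jg(\ell/J)\}.$$
Given the same $J$, two applications of (2) show that Probe achieves at least a quarter of this value. ∎

For $N=2$, let epoch $k$ run $\mathrm{Probe}(s_0,2^k)$ sixteen times. Lemma 2 and (3) prove the last claim of Theorem 1.

We parametrize a coin of bias $h$ by the *angle* $\theta=\arcsin\sqrt h\in[0,\pi/2]$. Two coins at angular distance $d$ satisfy
$$\sqrt{hh'}+\sqrt{(1-h)(1-h')}=\cos d.$$
By Jensen's inequality their Kullback–Leibler divergence is at least $-2\log\cos d\ge d^2$. If $\hat\theta$ is the angle of the empirical frequency of $n$ tosses, the Chernoff bound gives
$$\Pr(|\hat\theta-\theta|\ge z)\le2e^{-nz^2}.\tag{4}$$

**Lemma 3 (Effort spreads to nearby rates).** *Let $\tau$ be a randomized stopping time for independent coin tosses, and set $a_\ell(\theta)=\mathbb E_\theta\min\{\tau,\ell\}$. Then $a_\ell(\theta)/\ell$ is nonincreasing in $\ell$, and*
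$$a_\ell(\theta)\le9\bigl(1+\ell(\theta-\theta')^2\bigr)\,a_\ell(\theta').$$

*Proof.* The first claim holds because $\min\{\tau,\ell\}/\ell$ is nonincreasing. For the second, assume $d=|\theta-\theta'|>0$.

For a binary string $z$, let $p(z)$ and $p'(z)$ be its probabilities under the two coins. Let $q(z)$ be the probability that $\tau>|z|$ given initial tosses $z$. It does not depend on the bias and cannot increase when $z$ is extended. Define
$$e_t=\sum_{|z|=t}q(z)\bigl(\sqrt{p(z)}-\sqrt{p'(z)}\bigr)^2,\qquad o_t=\sum_{|z|=t}q(z)\sqrt{p(z)p'(z)}.$$
Then $e_0=0$. Summing over the next toss gives
$$e_{t+1}\le e_t+2(1-\cos d)\,o_t\le e_t+d^2o_t.$$

Set $n=\min\{\ell,\lfloor d^{-2}\rfloor+1\}$. Write $a=a_n(\theta)=\sum_{|z|<n}q(z)p(z)$ and $a'=a_n(\theta')$. Cauchy–Schwarz gives $\sum_{t<n}o_t\le\sqrt{aa'}$. By the triangle inequality,
$$\bigl(\sqrt a-\sqrt{a'}\bigr)^2\le\sum_{t<n}e_t\le(n-1)d^2\sqrt{aa'}\le\sqrt{aa'}.$$
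Thus $a\le3\sqrt{aa'}$, so $a\le9a'$. Finally, $a_\ell(\theta)\le(\ell/n)a$, $\ell/n\le1+\ell d^2$, and $a'\le a_\ell(\theta')$. ∎

**The three-step routine.** Let $L=4^k$. For levels $r=0,\dots,k$, put $\ell_r=4^r$ and $\lambda_r=k-r+1$. At level $r$, divide $[0,2)$ into $2^{r+1}$ cells of width $2^{-r}$. Give each cell capacity $1024\lambda_r^2L/\ell_r$.

The routine $\mathrm{Sort}(L)$ makes $L$ attempts at its starting state and processes the children in order. For each child $s$, it does the following for $r=0,1,\dots,k$:

1. Make $4\lambda_r\ell_r$ fresh attempts at $s$, and compute the empirical angle $\hat\theta_r$.
2. If the level-$r$ cell containing $\hat\theta_r$ is full, abandon $s$.
3. Otherwise admit $s$ to that cell and run $\mathrm{Probe}(s,8\ell_r)$.

**Proposition 1 (Three remaining steps).** *From a state $s_0$ with three steps remaining, $\mathrm{Sort}(L)$ uses $O(L^{3/2})$ attempts and completes with probability at least $v_L(s_0)/64$.*

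*Proof.*

**Step 1: Work.** The attempts at $s_0$ and the level-$0$ estimates cost $O(L(k+1))$. Level $r$ admits $O(2^r\lambda_r^2L/\ell_r)$ states. Each pays $O(\lambda_r\ell_r)$ for its probe and its next estimate. The total is $O(L\sum_r2^r\lambda_r^3)=O(L2^k)$.

**Step 2: Restrict a comparison policy to one state.** Fix a policy with budget $L$ and completion probability $v$. For a possible child $s$ of $s_0$, define a procedure $A_s$ as follows. Choose $I$ uniformly from $\{1,\dots,L\}$. Simulate the null run, with the $I$th attempt at $s_0$, if it is made, returning $s$. Only attempts at $s$ and its children are actually executed.

Let $\tau\le L$ count the executed attempts. Let $\sigma(s)$ be the probability that an executed last-step attempt is in fact accepted.

The only real outcomes that $A_s$ reads are those at $s$. Whether $\tau>t$ depends on its internal randomness and at most the first $t$ of these outcomes. So $\tau$ is a single randomized stopping time, applied to the coin of angle $\theta(s)$, and Lemma 3 applies.

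Put $\mu=h(s_0)K(s_0,\cdot)$. The whole null run has at most $L$ attempts, and completion must occur below some child. Averaging over $I$ gives
$$\int a_L(\theta(s))\,d\mu(s)\le1,\qquad L\int\sigma(s)\,d\mu(s)\ge v.\tag{5}$$

**Step 3: Choose a level for each state.** Fix $s$ with $\sigma=\sigma(s)>0$, and abbreviate $a_\ell=a_\ell(\theta(s))$. Let $r(s)$ be the largest level $r$ with $a_{\ell_r}/\ell_r\ge\sigma/2$. It exists because $a_1\ge\sigma$. Set
$$\ell=\ell_{r(s)},\qquad n=4\ell,\qquad z=\frac{\sigma\ell}{2a_\ell}\le1.$$

If $r(s)<k$, then $\Pr(\tau>n)\le a_n/n<\sigma/2$. If $r(s)=k$, this probability is zero. So $A_s$ truncated at $n$ attempts completes with probability at least $\sigma/2$.

Repeat the truncated procedure at $s$, stopping after the first repetition that completes or brings the total to at least $n$ attempts. This uses fewer than $8\ell$ attempts. Let $G$ be the number of repetitions and $Q$ the completion probability. Wald's identity gives $Q\ge(\sigma/2)\mathbb EG$ and $a_n\mathbb EG\ge n(1-Q)$.

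Since $n/a_n\ge\ell/a_\ell$, we get $Q\ge z(1-Q)$ and hence $Q\ge z/2$. Lemma 2 now yields
$$\frac{a_\ell(\theta(s))}{\ell}\,u_{8\ell}(s)\ge\frac{\sigma(s)}{16}.\tag{6}$$

**Step 4: Count useful attempts.** For each of the $L$ attempts of Sort at $s_0$, sample in advance its outcome, its child, and that child's estimates and probes at all levels. These data are independent across attempts.

Call attempt $i$ *useful* if it returns a state $s$ with $\sigma(s)>0$ such that, for $\theta=\theta(s)$ and $r=r(s)$:

- (i) $i-1<La_{\ell_r}(\theta)/\ell_r$;
- (ii) $|\hat\theta_j-\theta|\le2^{-j}$ for all $j\le r$;
- (iii) the level-$r$ probe completes.

For a given $s$, at least $La_{\ell_r}(\theta)/\ell_r$ indices $i\le L$ satisfy (i). By (4), condition (ii) fails with probability at most $\sum_{\lambda\ge1}2e^{-4\lambda}<1/2$. It is independent of (iii) given $s$. Writing $\varepsilon_i=\Pr(i\text{ is useful})$, inequalities (5) and (6) give $\sum_i\varepsilon_i\ge v/32$.

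**Step 5: Useful attempts are rarely blocked.** Condition on the data of a useful attempt $i$. Fix a level $j\le r$ and write $\ell=\ell_j$. By (ii), an earlier child can occupy the same cell only if its estimate is within $2\cdot2^{-j}$ of $\theta$.

Suppose that earlier child has angle $\theta'$, at distance $d$ from $\theta$. If $\ell d^2>16$, its estimate must err by at least $d/2$. By (4), this has probability at most $2e^{-\ell d^2}$. In all cases, the probability is at most
$$\frac{17}{1+\ell d^2}\le153\,\frac{a_\ell(\theta')}{a_\ell(\theta)},$$
where we used Lemma 3.

By (5), each earlier attempt therefore lands in the cell with probability at most $153/a_\ell(\theta)$. By (i) and monotonicity, there are at most $La_\ell(\theta)/\ell$ earlier attempts. The expected occupancy is at most $153L/\ell$. Markov's inequality shows that attempt $i$ meets a full cell at some level $j\le r$ with probability at most
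$$\frac{153}{1024}\sum_{\lambda\ge1}\lambda^{-2}<\frac14.$$

**Step 6: Completion.** Let $i_0$ be the first index with $\sum_{i\le i_0}\varepsilon_i\ge1/4$, or $L$ if there is none. Sort completes if its first useful attempt is not blocked. This has probability at least
$$\sum_{i\le i_0}\varepsilon_i\Bigl(\frac34-\sum_{j<i}\varepsilon_j\Bigr)\ge\frac12\min\Bigl\{\frac14,\frac v{32}\Bigr\}=\frac v{64}.\qquad∎$$

*Proof of Theorem 1(1).* In one pass, make a single attempt at each of the first $N-3$ steps. If all are accepted, run $\mathrm{Sort}(L)$ from the resulting state. By (1) and Proposition 1, the pass completes with probability at least $v_L(s_0)/(64L^{N-3})$.

Let epoch $k$ make $256NL^{N-3}$ passes with $L=4^k$. It uses $O_N(L^{N-3/2})$ attempts. Once $L\ge2T_{\rm inf}$, it fails with probability at most $e^{-2N}$. Apply (3) with $\gamma=4^{N-3/2}$. ∎

### A.3 Lower Bound against Informed Policies

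*Proof of Theorem 1(2).*

**Step 1: Construction.** Let $H=4^d$ with $d\ge1$. States are *main*, *decoy*, or *dead*. Main states of depths $1,\dots,N-2$ receive independent uniform labels.

- The initial state is main and has $h=1$. All its children are main.
- A main state of depth $1,\dots,N-3$ has $h=1$ and a label $z\in\{0,1\}^{2d}$. Its child is a decoy of type $i$ with probability $z_i/(4i^2)$, for $1\le i\le2d$. Otherwise the child is main, which has probability at least $1-\pi^2/24>1/2$.
- A decoy of type $i$ has $h=1/(i+2)$. Its children are dead and have $h=0$.
- A main state of depth $N-2$ has a label $j\in\{0,\dots,2^d-1\}$ and $h=\frac12+j2^{-d-1}$. All its children are main.
- In $P_\omega$, a main state of depth $N-1$ has $h=1/H$ if its ancestors' labels form the sequence $\omega$. Otherwise it has $h=0$.

There are $H^{N-3}\sqrt H$ sequences $\omega$. By Lemma 1, every policy needs at least $H^{N-3/2}/2$ expected attempts on some $P_\omega$.

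It remains to show that $T_{\rm inf}(P_\omega)=O_N(H)$. Call a main state *right* if its labels so far agree with $\omega$. The informed policy draws children of its current state and applies a sequence of tests to each. It abandons a child at its first failed test and keeps the first child that passes them all.

**Step 2: Finding a bit label.** For $1\le i\le2d$, test $i$ decides whether the candidate is main and has the desired first $i$ bits.

It first makes $i+1$ attempts and requires all to be accepted. A decoy passes this with probability at most $3^{-i-1}$. It then draws $O(i^3)$ children, so that every type $i'\le i$ with $z_{i'}=1$ appears, except with probability $2^{-i-2}$.

Each value $1/(i'+2)$ with $i'\le i$ is more than $(i+3)^{-2}$ away from every other possible acceptance probability of a child. By Hoeffding's inequality, $O(i^5)$ attempts per child identify which of these types appeared, except with total probability $2^{-i-2}$. So test $i$ costs $O(i^8)$ attempts and errs with probability at most $2^{-i-1}$.

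A random candidate passes test $i$ with probability at most $2^{1-i}$. Its expected testing cost is $O(\sum_i2^{-i}i^8)=O(1)$. Below a right state, a candidate is kept with probability at most $2/H$. It is both right and kept with probability at least $1/(4H)$. The search therefore costs $O(H)$ in expectation and returns a right state with probability at least $1/8$.

**Step 3: Finding a rate label.** At depth $N-2$, let $h^*$ be the desired rate. For $1\le i\le d$, test $i$ makes $4^i(d-i+1)$ attempts. It requires the empirical frequency to be within $2^{-i}$ of $h^*$. By Hoeffding's inequality, a right candidate fails some test with probability at most $\sum_{\lambda\ge1}2e^{-2\lambda}<1/2$.

For $x\ge2^{-d}$, a random candidate has $|h-h^*|<x$ with probability at most $6x$. This uses the uniform labels and the fact that decoys are at distance at least $1/6$. A candidate at distance at least $(m+1)2^{-i}$ passes test $i$ with probability at most $e^{-2m^2}$. So a random candidate passes test $i$ with probability at most
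$$\sum_{m\ge0}6(m+2)2^{-i}e^{-2m^2}=O(2^{-i}).$$

Its expected testing cost is $O(\sum_i2^i(d-i+1))=O(2^d)$. Below a right state, a candidate is kept with probability $O(2^{-d})$. It is both right and kept with probability at least $2^{-d}/4$. This search also costs $O(4^d)=O(H)$ in expectation and returns a right state with constant probability.

**Step 4: Combine the searches.** Truncate each search at a sufficiently large multiple of $H$. By Markov's inequality, it still succeeds from a right state with constant probability. From a right state of depth $N-2$, one attempt followed by $H$ attempts at the child completes with probability at least $1/4$.

A full round thus uses $O(NH)$ attempts and completes with probability at least $c_0^N$, for an absolute $c_0>0$. Repeating rounds gives $T_{\rm inf}(P_\omega)\le A_NH$ for a constant $A_N$. Take the largest $H=4^d$ with $A_NH\le T$. ∎

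### A.4 Upper Bound against Tuned Budgets

**The routine.** Let $L=2^k$. A pass maintains a multiset $S$ of states, initially $\{s_0\}$. Set $R_1=1$, and draw $R_2,\dots,R_{N-1}$ independently and uniformly from $\{1,2,4,\dots,L\}$.

At step $t<N$, a *trial* picks a uniform member of $S$ and attempts it until one acceptance or $R_t$ rejections. Start new trials while fewer than $L$ attempts have been used at this step. Then replace $S$ by the multiset $S'$ of children obtained, and stop if it is empty.

At step $N$, make $L$ attempts at independent uniform members of $S$. A pass uses at most $2NL$ attempts.

*Proof of Theorem 2(1).*

**Step 1: Remove expensive states.** Suppose $L>T_{\rm tune}$, and fix an allocation of cost at most $L$. We may take $B_N=1$, since this lowers the work without changing the completion probability.

Let $b(s)$ be the expected number of attempts that the allocation makes at a retained state $s$. Let $w(s)$ be the expected number at $s$ and its descendants. If $p_0$ is the completion probability of a run, then $w(s_0)\le Lp_0$.

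Call $s$ *heavy* if $w(s)>2L$, and *light* otherwise. Let $\pi(s)$ be the probability that the run from $s$ completes along a path of light states, including $s$. At depth $N$ set $w=0$ and $\pi=1$. By Wald's identity, $s$ has $b(s)h(s)$ children on average, so
$$w=b\,(1+hKw),\qquad\pi\le b\,hK\pi.\tag{7}$$

Heavy states with no heavy ancestor have disjoint subtrees. Their expected number in a run is therefore at most $w(s_0)/(2L)\le p_0/2$. Hence $\pi(s_0)\ge p_0/2\ge w(s_0)/(2L)$.

Write $\pi(S)$ and $w(S)$ for sums over $S$, and define
$$V(S)=\frac{\pi(S)}{\pi(S)+w(S)/L},\qquad V(\emptyset)=0.$$
We have shown that $V(\{s_0\})\ge1/3$.

**Step 2: One step of the routine.** Condition on a nonempty $S$ and a cap $R\le L$. The potential trials form an i.i.d. sequence. If trial $i$ returns $s'$, put $X_i=\pi(s')$ and $Y_i=w(s')/L$. Otherwise set both to zero.

Let $x$ and $y$ be their means, and let $\bar c$ be the mean number of attempts in a trial. Let $\tau$ be the number of executed trials and $U=\sum_{i\le\tau}(X_i+Y_i)$. Then $V(S')=\sum_{i\le\tau}X_i/U$, with $0/0=0$.

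If $X_i>0$, the returned state is light, so $X_i+Y_i\le3$. Now delete trial $i$ from the sequence. This does not change the event $\tau\ge i$, and every other executed trial is still executed. The shortened sequence is independent of trial $i$ and has the original law. Therefore
$$\mathbb EV(S')\ge\sum_{i\ge1}x\,\mathbb E\frac{\mathbf 1\{\tau\ge i\}}{3+U}=x\,\mathbb E\frac{\tau}{3+U}.$$

Markov's inequality, applied to the work of the first $\lfloor L/(2\bar c)\rfloor$ trials, gives $\Pr(\tau\ge L/(2\bar c))\ge1/2$. The step uses fewer than $2L$ attempts, so Wald's identity gives $\mathbb E\tau\le2L/\bar c$ and $\mathbb EU\le2L(x+y)/\bar c$. Thus, with probability at least $1/4$, both $\tau\ge L/(2\bar c)$ and $U\le8L(x+y)/\bar c$. It follows that
$$\mathbb EV(S')\ge\frac1{64}\cdot\frac{x}{x+y+\bar c/L}.\tag{8}$$

**Step 3: A suitable cap.** A trial at $s$ uses $c_R(s)=\sum_{i<R}(1-h(s))^i$ attempts on average. By (2), $c_R\ge\frac12\min\{R,1/h\}$.

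Let $(M,B)$ be the budgets at this step, and let $R$ be the largest power of two not exceeding $\min\{M/B,L\}$. For independent geometric waiting times $G_i$,
$$b(s)=\mathbb E\min\Bigl\{M,\sum_{i\le B}G_i\Bigr\}\ge\sum_{i\le B}\mathbb E\min\{R,G_i\}=Bc_R(s).\tag{9}$$
For light $s$, we also have
$$b(s)\le\min\{M,2L,B/h(s)\}\le B\min\{2R,1/h(s)\}\le4Bc_R(s).$$

Now $x$ is the average of $c_RhK\pi$ over $S$, and $Ly+\bar c$ is the average of $c_R(1+hKw)$. Since $\pi$ vanishes on heavy states, (7) gives
$$x\ge\frac{\pi(S)}{4B|S|},\qquad y+\frac{\bar c}L\le\frac{w(S)}{B|S|L}.$$
With this cap, (8) yields $\mathbb EV(S')\ge V(S)/256$.

At the first step no guess is needed. With $R=1$, (7) gives $x\ge\pi(s_0)/b(s_0)$ and $y+1/L=w(s_0)/(b(s_0)L)$. The same conclusion follows from (8).

**Step 4: The last step.** At depth $N-1$, $w=c_{M_N}$ is a nonincreasing function of $h$, and $\pi\le hw$. Let $\bar h$ be the average of $h$ over $S$. Chebyshev's sum inequality gives $\pi(S)\le\bar h\,w(S)$. By (2), the last step completes with probability at least $\frac12\min\{1,L\bar h\}\ge V(S)/2$.

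**Step 5: Repeat.** All $N-2$ random caps take the values from Step 3 with probability $(k+1)^{-(N-2)}$. A pass therefore completes with probability at least $1/D_k$, where
$$D_k=6\cdot256^{N-1}(k+1)^{N-2}.$$

Let epoch $k$ make $ND_k$ passes. Once $2^k>T_{\rm tune}$, it fails with probability at most $e^{-N}$. Apply (3) with $\gamma=2^{N-1}$. Since $T_{\rm tune}\ge N\ge3$, all factors depending only on $N$ can be absorbed into $C^{N-2}$. ∎

### A.5 Lower Bound against Tuned Budgets

*Proof of Theorem 2(2).*

**Step 1: Construction.** Put $n=N-2$, and fix an integer $m\ge1$ and a real $H\ge1$. The initial state has $h=1$. Each state of depth $1,\dots,n$ independently receives a class $j\in\{1,\dots,m\}$ with probability
$$\eta_j=2^j/Z,\qquad Z=2^{m+1}-2.$$
A state of class $j$ has $h=4^{-j}$.

For $\omega\in\{1,\dots,m\}^n$, call a state of depth $N-1$ *good* if its ancestors' classes satisfy $\sum_t|j_t-\omega_t|\le16n$. In $P_\omega$, good states have $h=1/H$, and the other states of that depth have $h=0$.

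A fixed state is good for at most
$$2^{16n}\sum_\omega2^{-\sum_t|j_t-\omega_t|}\le(3\cdot2^{16})^n$$
values of $\omega$. By Lemma 1, every policy satisfies, for some $\omega$,
$$\mathbb E_{P_\omega}[W]\ge\frac H2\Bigl(\frac m{3\cdot2^{16}}\Bigr)^n.\tag{10}$$

**Step 2: Budgets that select the desired classes.** For states of depth $t\in\{1,\dots,n\}$, use budgets $B$ and $M=B4^{\omega_t}$. Let $f_{t,j}$ be the mean number of children of a class-$j$ state. By (9) and (2), it lies between $\frac12B\min\{1,4^{\omega_t-j}\}$ and twice that value. Hence
$$\tfrac12B\eta_{\omega_t}2^{-|j-\omega_t|}\le\eta_jf_{t,j}\le B\eta_{\omega_t}2^{-|j-\omega_t|}.\tag{11}$$
The overall mean $f_t(B)=\sum_j\eta_jf_{t,j}$ lies in $[B\eta_{\omega_t}/2,\,3B\eta_{\omega_t}]$.

Starting from $g_0=1$, choose the least $B$ for which $g_t=g_{t-1}f_t(B)\ge1$. Then $B\le Z$, because $f_t(Z)\ge1$. If $B=1$, then $g_t\le g_{t-1}$. If $B\ge2$, then $f_t(B)\le12f_t(B-1)$, so $g_t<12$. Thus every $g_t$ lies in $[1,12]$.

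**Step 3: Enough good descendants.** Let $D_t$ count the descendants at depth $t+1$ of one random state of depth $1$. Then $D_t/g_t$ is a martingale of mean one. Each state has at most $Z$ children, so its $t$th increment has variance at most $Z/g_t\le Z$. Hence $\mathbb ED_n^2=O(n2^m)$.

The expected number of these final descendants with class sequence $(j_t)$ is $\prod_t\eta_{j_t}f_{t,j_t}$. Dividing by $g_n$ gives a product probability measure. By (11), its $t$th marginal is at most $2\cdot2^{-|j-\omega_t|}$, so $|j_t-\omega_t|$ has mean at most $8$. By Markov's inequality, the expected number of good descendants is at least $g_n/2\ge1/2$.

Use $M_1=B_1=n_0$, where $n_0=n2^m$. The total number of good states has mean at least $n_0/2$ and variance $O(n_0^2)$. By the Paley–Zygmund inequality, it is at least $n_0/4$ with probability bounded below by an absolute constant. With $B_N=1$ and $M_N=\lceil H/n_0\rceil$, the run then completes with probability at least $1-e^{-1/4}$.

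**Step 4: Choose the parameters.** Each interior attempt budget is at most $2\cdot8^m$. A run therefore has expected work $O(n^216^m+H)$.

Take $H\ge\max\{n^4,256\}$ and $m=\lfloor\frac18\log_2H\rfloor$. Then $n^216^m\le H$, so $T_{\rm tune}(P_\omega)\le C_0H$ for an absolute constant $C_0$. Setting $H=T/C_0$ in (10) proves the lower bound.

**Step 5: The single-state loop.** Use the same family with every $B_t=1$ and caps $1,4^{\omega_1},\dots,4^{\omega_n},\lceil H\rceil$. By (11), a run reaches depth $N-1$ with probability $g\ge Z^{-n}$. The product-measure argument of Step 3 shows that it then holds a good state with probability at least $1/2$.

So the run completes with probability at least $g/4$. Its expected work is at most $1+n4^m+g\lceil H\rceil$. The cost of this allocation is $O(n4^mZ^n+H)$. For fixed $N$, this is $O(H)$ for a suitable $m=\Theta_N(\log H)$. Inequality (10) gives the last claim of Theorem 2. ∎
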